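# Entropy Clustering of Large Samples and its Relation to Rigidity Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed dataset, linear entropy clustering approaches max-margin clustering as the regularization weight $\gamma$ vanishes. We ask which partition it finds when the data are $N$ samples from a density and $N$ grows at the same time. We answer this for any number of clusters, any dimension and any Rényi order, under a fairness constraint with fixed tolerance. First, we find the exact asymptotics of the largest multi-class margin. The constant is set by the group of clusters with the most boundary per degree of freedom, and the degrees of freedom are those of *parallel redrawing* in rigidity theory. Second, we prove a transition at $\gamma\asymp(\ln N/N)^3$. Above it the method minimizes the total boundary, below it the method minimizes the worst-group criterion, and at the transition we identify the limit functional. Already for three clusters, the two sides can select different partitions.

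## 1 Introduction

*Decisiveness* and *fairness* are the two standard requirements on a softmax model trained without labels [2], [3]. Zhang and Boykov [1] show that norm-regularized decisiveness of any Rényi order selects the fair clustering with the largest margin as the regularization vanishes. This ties entropy clustering to SVM clustering [4].

A margin, however, belongs to a finite dataset. When the classes overlap, every gap between sample points is an accident, and all gaps close as the sample grows. Which partition of the underlying distribution does the method then estimate?

There are two competing answers. Take a unit-norm linear classifier $u$ on $\mathbb R^d$ with logits $u_1,\dots,u_K$. For a pair of clusters $e=\{k,l\}$, let $s_e(u)$ be the integral of the density over their common boundary, divided by $|\nabla u_k-\nabla u_l|$. Consider

$$S(u):=\sum_e s_e(u)\qquad\text{(total boundary)}\tag{1}$$

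$$\Lambda(u):=\max_{A}\ \frac1{D_A}\sum_{e\subseteq A}s_e(u)\qquad\text{(worst group)}\tag{2}$$

where $A$ ranges over sets of at least two clusters and

$$D_A:=(d+1)(|A|-1)-1 .$$

We prove that entropy clustering minimizes (1) if the regularization vanishes slowly and (2) if it vanishes quickly. Section 1.1 fixes the model, Section 1.2 reviews earlier work, and Section 1.3 lists the results.

### 1.1 Entropy clustering of a random sample

Fix $d\ge1$ and $K\ge2$. The points $X_1,X_2,\dots$ are independent with law $P$ and density $\rho$. We assume that $\rho$ is positive and continuous on an open convex set $\Omega\subseteq\mathbb R^d$, vanishes outside it, and satisfies $\rho(x)\le C(1+|x|)^{-d}$. Gaussian mixtures and uniform densities on convex bodies qualify.

A classifier $v=(v_1,\dots,v_K)$ consists of $K$ affine functions. Its norm $\|v\|^2=\sum_k|\nabla v_k|^2$ omits the biases. Subtracting the mean logit preserves predictions and does not increase the norm, so we use *centered* classifiers, $\sum_kv_k=0$.

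Fairness is specified by a set $\Pi$ of allowed cluster proportions. We assume that $\Pi$ is a non-empty compact subset of the open simplex and is the closure of its relative interior. An example is $\{p:\min_kp_k\ge\beta\}$ with $0<\beta<1/K$. Let $V_N$ be the cone of centered classifiers that label $X_1,\dots,X_N$ with proportions in $\Pi$, for some way of breaking ties.

The loss in Theorems 2–4 of [1] is

$$\mathcal L_N(v):=\gamma\|v\|^2+\bar R_N(v),\qquad \bar R_N(v):=\frac1N\sum_{i\le N}R_\alpha\big(\sigma(v(X_i))\big),\qquad v\in V_N. \tag{3}$$

Here $\sigma$ is the softmax and $R_\alpha(p)=(1-\alpha)^{-1}\ln\sum_kp_k^\alpha$ is the Rényi entropy of order $\alpha\in(0,\infty]$, with $\alpha=1,\infty$ defined as limits.

Let $\operatorname{gap}_v(x)$ be the largest logit at $x$ minus the second largest. The largest *multi-class margin* is

$$m_N:=\max_{u\in V_N,\ \|u\|=1}\ \min_{i\le N}\operatorname{gap}_u(X_i). \tag{4}$$

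For large $N$ both optima are attained. Indeed, $V_N$ is closed, and since every label is used, the norm controls the biases.

### 1.2 Margins, empty regions and low-density cuts

The max-margin theory of [1] extends that of Rosset et al. [5] and keeps the data fixed. Pavlidis et al. [7] prove a similar fixed-data limit for kernel estimates of the density on a hyperplane.

Ben-David et al. [6] let the sample grow, for two clusters. They show that the largest gap locates the minimum of the density on a line, and that a soft margin finds the lowest-density homogeneous hyperplane in any dimension.

The largest empty region of fixed shape among uniform random points has mass asymptotic to $\ln N/N$ (Janson [8]). The closest result to ours is due to Peres and Yang [9], who prove that the largest empty convex body has mass asymptotic to $d\ln N/N$. Their lower bounds average over thin slabs, and our second moment argument uses the same kind of average.

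A multi-class margin needs several slabs to be empty at once, and these slabs cannot be moved independently. Bolthausen and Kistler [10] met a similar difficulty in a non-hierarchical random energy model. We follow their pattern of imposing a first moment constraint for every substructure and matching these constraints by a second moment. Our substructures come from parallel redrawings of graphs, whose degrees of freedom were counted by Whiteley [11]. The appearance of large deviations in windows holding about $\ln N$ points goes back to Erdős and Rényi [12].

### 1.3 Summary of contributions

First, Theorem 1 shows that, almost surely,

$$m_N\sim\frac{1}{2\min\Lambda}\cdot\frac{\ln N}{N},$$

where the minimum is over fair unit-norm classifiers, and that max-margin classifiers approach the minimizers of $\Lambda$. For $K=2$ the empty slab has mass $d\ln N/N$, in agreement with [9]. For $K\ge3$ we know of no earlier limit theorem for (4).

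Second, Theorem 2 describes the minimizers of (3) as $N\to\infty$ and $\gamma=\gamma_N\to0$.

| Regularization | Criterion minimized in the limit | Involves $\alpha$ |
|---|---|---|
| $\gamma\gg(\ln N/N)^3$ | $S$ | no |
| $\gamma\sim(\ln N/(bN))^3$ | $\Vert w\Vert^2+\Phi_b(w)$, see (8) | yes |
| $\gamma\ll(\ln N/N)^3$ | $\Lambda$ | no |

Third, the regimes share one criterion for two clusters (Corollary 1), but they can disagree for three clusters in every dimension (Theorem 3). Section 4.2 computes the margin constant for Gaussian data, where it is set by a triple of clusters.

## 2 Margins of a random sample

### 2.1 Overview

Suppose a classifier has margin $\mu\ln N/N$. The layer around boundary $e$ then has mass about $2\mu s_e\ln N/N$, so it is empty with probability about $N^{-2\mu s_e}$.

The hyperplanes between the clusters of a group $A$ depend on $|A|$ logits, up to a common affine term and a common scale. This leaves $D_A$ parameters, and hence about $N^{D_A}$ attempts to empty these layers. We therefore expect the necessary condition $2\mu\sum_{e\subseteq A}s_e\le D_A$ for every $A$.

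Section 2.4 proves that these conditions are necessary, and Section 2.5 proves that they suffice when strict. Both arguments are stated generally enough to cover the entropy loss in Section 3.

### 2.2 Terminology

Affine functions are identified with vectors in $\mathbb R^{d+1}$, and $|\cdot|$ is the Euclidean norm including the bias. Positive constants $c,C$ may change between occurrences.

- $\varepsilon_N:=\ln N/N$, and $P_N$ is the empirical measure.
- $v_e:=v_k-v_l$ for a pair $e=\{k,l\}$ with $k<l$.
- $\operatorname{gap}'_v(x)$ is the largest logit minus the third largest, or $\infty$ if $K=2$.
- $\Gamma_k(v)$ is the open convex *cell* where $v_k$ is strictly largest, and $p_k(v):=P(\Gamma_k(v))$.
- $Q_e(v)$ is the open set where both logits in $e$ exceed all others. These sets are disjoint, and $\operatorname{gap}_v=|v_e|$ on $Q_e(v)$.
- $\mathcal W$ is the open set of centered classifiers with all $p_k>0$.
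- $\mathcal W_\Pi:=\{w\in\mathcal W:p(w)\in\Pi\}$ and $\mathcal U:=\{u\in\mathcal W_\Pi:\|u\|=1\}$.
- $s_e(w):=|\nabla w_e|^{-1}\int_{Q_e(w)\cap\{w_e=0\}}\rho\,d\mathcal H^{d-1}$ for $w\in\mathcal W$. Thus $s_e(tw)=s_e(w)/t$ for $t>0$.
- $\mathcal D:=\{(r_e):r_e\ge0,\ \sum_{e\subseteq A}r_e\le D_A\text{ for all }A\}$.

Parallel cuts realize any proportions, so $\mathcal U$ is non-empty. The map $p$ is continuous wherever the slopes $\nabla w_k$ are distinct. For $w\in\mathcal W$, each $w_e$ changes sign in $\Omega$. Also, no three vectors $w_k$ are collinear, since the middle one would have an empty cell.

### 2.3 Boundary layers and compactness

**Property 1 (thin layers).** *Let $w^n\to w$ in $\mathcal W$, let $h_n\to0^+$, and let $\psi$ be bounded and integrable on $\mathbb R$. Then*

$$\frac1{h_n}\int_{Q_e(w^n)}\psi(w^n_e/h_n)\,dP\ \longrightarrow\ s_e(w)\int\psi .$$

*If $\psi\ge0$ and $Q_e(w^n)$ is replaced by a fixed open set $Q$, the lower limit is at least $|\nabla w_e|^{-1}\int_{Q\cap\{w_e=0\}}\rho\,d\mathcal H^{d-1}\cdot\int\psi$. The functions $s_e$ are continuous on $\mathcal W$.*

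*Proof.* Write $x=(\xi,y)$ with $\xi$ along $\nabla w_e$, and substitute $z=w^n_e(x)/h_n$ for $\xi$. For fixed $(z,y)$, the point $x$ converges to the point of $\{w_e=0\}$ above $y$. For almost every $y$, the density is continuous at that point, because the hyperplane meets the open convex set $\Omega$. For almost every $y$, no third logit ties with those in $e$ there, by non-collinearity.

The integrand is at most $C(1+|y|)^{-d}|\psi(z)|$. Dominated convergence gives the first claim and Fatou's lemma gives the second. Continuity follows because the first claim holds for all sequences $w^n,h_n$. ∎

**Property 2 (crossing slabs).** *Let $f,f'$ be affine functions with bounded coefficients and with $|\nabla f|$ bounded below. Then $P(|f(X)|\le h)\le Ch$. If $\operatorname{dist}(f',\mathbb Rf)\ge\Delta$, then*

$$P\big(|f(X)|\le h,\ |f'(X)|\le h\big)\le Ch\sqrt{h/\Delta}.$$

*Proof.* The integrals of $\rho$ over flats of codimension one or two are uniformly bounded. This gives the first claim, and also the second unless $h/\Delta$ is small.

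In that case write $f'=\lambda f+q$ with $\nabla q\perp\nabla f$. Then $\lambda$ is bounded, $|q|\ge\Delta$, and $|q(x)|\le Ch$ on the event. If $|\nabla q|\ge\sqrt{h\Delta}$, the event lies in two orthogonal slabs of widths $Ch$ and $C\sqrt{h/\Delta}$, which suffices. Otherwise $|q(0)|\ge\Delta/2$, so the event forces $|x|\ge T:=\frac14\sqrt{\Delta/h}$. The integral of $\rho$ over the part of any hyperplane with $|x|\ge T$ is at most $C/T$, which again suffices. ∎

In particular, uniformly for $w$ in a compact subset of $\mathcal W$ and for all $h>0$,

$$P(\operatorname{gap}_w\le h)\le Ch,\qquad P(\operatorname{gap}'_w\le h)\le Ch^{3/2}. \tag{5}$$

The next property keeps optimal classifiers away from degenerate ones. Put $\delta(w):=\min_e|\nabla w_e|$.

**Property 3 (non-degeneracy).** *For every $\beta>0$ there are $c,C$ such that every centered $w$ with $\min_kp_k(w)\ge\beta$ satisfies*

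$$|w|\le C\|w\|,\qquad P(\operatorname{gap}_w\le h)\ge c\min\{1,h/\delta(w)\}\quad(h>0).$$

*Proof.* Choose a compact convex $\Omega_0\subset\Omega$ of mass at least $1-\beta/2$. Every $w_e$ changes sign on $\Omega_0$, which bounds the biases. Each convex set $\Gamma_k\cap\Omega_0$ has volume bounded below and diameter bounded above. It therefore contains a ball of some fixed radius $r_0$.

Let $\{k,l\}$ attain $\delta=\delta(w)$. Take the segment from the center of the ball in $\Gamma_k$ to that in $\Gamma_l$, and all its orthogonal translates by at most $r_0/2$. Along each translate, the function $\max_jw_j-w_k$ is convex. It vanishes on an initial piece of length at least $r_0/2$ and equals $w_l-w_k$ near the end. Its slope is therefore at most $\delta$.

At its last zero, some $w_j-w_k$ vanishes and has slope in $(0,\delta]$. Hence $\operatorname{gap}_w\le w_k-w_j\le h$ on the preceding piece of length $\min\{r_0/2,h/\delta\}$. Integrate over the translates, using $\min_{\Omega_0}\rho>0$. ∎

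Consequently, the conditions $\min_kp_k\ge\beta$, $\|w\|\le C$ and $\delta(w)\ge c$ define a compact subset of $\mathcal W$. Letting $h\to0$ also gives $S(w)\ge c/\delta(w)$. Since $\Lambda\ge S/D_{\{1,\dots,K\}}$, both $S$ and $\Lambda$ attain positive minima on $\mathcal U$.

Cells and the sets $G=\{\operatorname{gap}_v\le h\}$ are Boolean combinations of boundedly many half-spaces, so they form a VC class. We use the uniform law of large numbers and the relative deviation inequalities for such classes [13, Theorem 5.1]. They give, almost surely, $\sup_v|P_N(\Gamma_k(v))-p_k(v)|\to0$ and, for all large $N$ and all such $G$,

$$\tfrac12P(G)-C\varepsilon_N\le P_N(G)\le2P(G)+C\varepsilon_N. \tag{6}$$

**Property 4 (feasibility).** *Almost surely the following hold.*

*(a) Each $w\in\mathcal W$ with $p(w)\in\operatorname{int}\Pi$ has a neighborhood contained in $V_N$ for all large $N$. Such $w$ are dense in $\mathcal W_\Pi$.*

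*(b) Suppose that, along some subsequence, $w^N\in V_N$ has bounded norm, $h_N\to0$, $\varepsilon_N=O(h_N)$, and $P_N(\operatorname{gap}_{w^N}\le h_N)=O(h_N)$. Then $w^N$ eventually stays in a compact subset of $\mathcal W$, and its limit points lie in $\mathcal W_\Pi$.*

*Proof.* (a) The first claim follows from the uniform law. For the second, fix the slopes. We claim that $p$ is injective as a function of the centered biases, within $\mathcal W$.

Given two different bias vectors, let $I$ be the set of indices whose bias increases the most. The function $\max_{k\in I}w_k-\max_{k\notin I}w_k$ takes both signs on the connected set $\Omega$, and it increases by at least a positive constant. So $\sum_{k\in I}p_k$ strictly increases, proving the claim. By invariance of domain the map is open. Density follows because $\Pi$ is the closure of its interior.

(b) The fraction of tied sample points tends to zero, so $\operatorname{dist}(p(w^N),\Pi)\to0$. By (6), $P(\operatorname{gap}_{w^N}\le h_N)=O(h_N)$. Property 3 then bounds $\delta(w^N)$ below. ∎

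### 2.4 How empty the layers can be

A *profile* is an even, bounded, integrable function $g\ge0$ that is non-increasing on $[0,\infty)$. A *scale* is a deterministic positive sequence $h_N\to0$ with $\varepsilon_N/h_N\to b\in[0,\infty)$. We write $h=h_N$.

**Definition 1.** For a profile $g$ and $s,r\ge0$, put

$$\Psi(\theta):=\int_{\mathbb R}\big(1-e^{-\theta g(z)}\big)\,dz,\qquad \varphi(s,r):=\sup_{\theta>0}\frac{s\Psi(\theta)-r}{\theta}. \tag{7}$$

The *layer cost* of $w\in\mathcal W$ is

$$\Phi_b(w):=\min_{r\in\mathcal D}\ \sum_e\varphi\big(s_e(w),\,b\,r_e\big). \tag{8}$$

Informally, $r_e$ is the share of the degrees of freedom spent on thinning layer $e$.

The function $\varphi$ is convex, positively homogeneous and non-increasing in $r$, and $0\le\varphi(s,r)\le\varphi(s,0)=s\int g$. It is Lipschitz in $s$ uniformly in $r$, and lower semicontinuous in $r$. Together these facts make it continuous. Thus $\Phi_b$ is continuous and $\Phi_0=S\int g$.

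For $g=\mathbf 1_{[-1,1]}$ we have $\Psi(\theta)=2(1-e^{-\theta})$, so $\varphi(s,r)=0$ exactly when $2s\le r$. For this profile,

$$\Phi_1(w)=0\iff\Lambda(w)\le\tfrac12. \tag{9}$$

**Lemma 1 (lower bound).** *Fix a profile and a scale, and put*

$$Y_N(w):=\frac1{Nh}\sum_{i\le N}g\big(\operatorname{gap}_w(X_i)/h\big).$$

*Almost surely, $\liminf Y_N(w^N)\ge\Phi_b(w)$ whenever $w^N\to w\in\mathcal W$ along a subsequence.*

*Proof.* Fix $w$ and $\eta>0$. We first find a neighborhood of $w$ on which $Y_N\ge\Phi_b(w)-\eta$, except with probability $e^{-cNh}$.

*Step 1: an overloaded group.* Let $\mathcal Y$ be the finite set of vectors $(y_e)$ whose entries are positive multiples of $\eta/\binom K2$ and whose sum is less than $\Phi_b(w)$. For $y\in\mathcal Y$ put

$$I_e:=\sup_{\theta>0}\big(s_e(w)\Psi(\theta)-\theta y_e\big)\ge0 .$$

If $(I_e)$ belonged to $b\mathcal D$, then $\varphi(s_e(w),I_e)\le y_e$ would give $\Phi_b(w)\le\sum_ey_e$, a contradiction. So there are a group $A$, numbers $\theta_e>0$ and $c_0>0$ with

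$$\sum_{e\subseteq A}\big(s_e(w)\Psi(\theta_e)-\theta_ey_e\big)>bD_A+3c_0. \tag{10}$$

*Step 2: one classifier.* For $0<\zeta<1$ define $g_\zeta(t):=g(|t|+\zeta)$ and the disjoint windows

$$Q_e^\zeta:=\Big\{x:\ |x|<1/\zeta,\ \min_{k\in e}w_k(x)>\max_{j\notin e}w_j(x)+\zeta\Big\}.$$

The tuples $z=(v_e)_{e\subseteq A}$ of logit differences form a linear space of dimension $D_A+1$. For such a tuple, let $E(z)$ be the event that

$$\sum_{i\le N:\,X_i\in Q_e^\zeta}g_\zeta\big(z_e(X_i)/h\big)\le Nh\,y_e\qquad\text{for all }e\subseteq A.$$

Since the windows are disjoint, the exponential Markov inequality gives

$$\mathbb P(E(z))\le\exp\sum_{e\subseteq A}\Big(Nh\,\theta_ey_e-N\int_{Q_e^\zeta}\big(1-e^{-\theta_eg_\zeta(z_e/h)}\big)\,dP\Big).$$

As $\zeta\downarrow0$, the windows increase to $Q_e(w)$ and $g_\zeta$ increases to $g$ almost everywhere. Fix $\zeta$ small enough for all $y\in\mathcal Y$. By (10) and Property 1, for large $N$,

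$$\mathbb P(E(z))\le e^{-(bD_A+2c_0)Nh}$$

for all $z$ in a neighborhood $\mathcal N$ of $z^0:=(w_e)_{e\subseteq A}$.

*Step 3: a net of dimension $D_A$.* Take a sphere about the origin with radius slightly larger than $|z^0|$, and a net on it of mesh $\zeta^2h/2$. The net has $O(h^{-D_A})\le e^{(bD_A+o(1))Nh}$ points. Except with probability $e^{-c_0Nh}$, no net point $z\in\mathcal N$ satisfies $E(z)$. Impose this for every $y\in\mathcal Y$.

Now let $w'$ be close to $w$, so that $\operatorname{gap}_{w'}=|w'_e|$ on $Q_e^\zeta$. Suppose $Y_N(w')<\Phi_b(w)-\eta$. Rounding up the contribution of each window gives some $y\in\mathcal Y$, with its group $A$.

For some $\lambda\ge1$, the tuple $\lambda(w'_e)_{e\subseteq A}$ lies on the sphere, and its nearest net point $z$ lies in $\mathcal N$. On the windows, $|w'_e(x)|\le|z_e(x)|+\zeta h$. Hence $g(w'_e/h)\ge g_\zeta(z_e/h)$ there, and $E(z)$ holds. This is a contradiction, so the neighborhood has been found.

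*Step 4: almost sure convergence.* If $b=0$, the failure probabilities are summable. If $b>0$, they are summable along $N_j=j^m$ for large $m$. For $N_j\le N<N_{j+1}$,

$$Y_N(w')\ge\frac{N_jh_{N_j}}{Nh_N}\,Y_{N_j}\Big(\frac{h_{N_j}}{h_N}w'\Big),$$

and both ratios tend to one. In either case, almost surely $Y_N\ge\Phi_b-3\eta$ eventually on a smaller neighborhood of $w$. For each rational $\eta$, countably many such neighborhoods cover $\mathcal W$. ∎

### 2.5 Emptying all layers at once

For a set $F$ of pairs and a classifier $w$ with distinct logits, define the linear map

$$T_{w,F}:\ z\in(\mathbb R^{d+1})^K\ \longmapsto\ \big(\text{component of }z_e\text{ orthogonal to }w_e\big)_{e\in F}.$$

Its kernel consists of the *parallel redrawings* of the graph $F$ drawn on the points $w_k\in\mathbb R^{d+1}$. These are the perturbations that move none of the hyperplanes indexed by $F$.

Let $\operatorname{rk}F$ be the maximal rank of $T_{w,F}$ over $w$. Call $w$ *generic* if it attains this maximum for every $F$, and $w_e,w_f$ are linearly independent for $e\ne f$. Non-generic classifiers form a proper algebraic subset, so generic ones are open and dense.

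The next lemma is a form of Whiteley's count for parallel redrawings [11]. We include a proof, using the standard device of differentiating a matrix of locally constant rank.

**Lemma 2 (degrees of freedom).** *If $r\in\mathcal D$, then $\sum_{e\in F}r_e\le\operatorname{rk}F$ for every $F$.*

*Proof.* Fix a generic $w$ and use induction on $|F|$. Put $M_w(z,\lambda):=(z_e-\lambda_ew_e)_{e\in F}$, where $\lambda\in\mathbb R^F$. A *stress* is a vector $\omega$ orthogonal to the range of $M_w$. Equivalently, $\omega_e\perp w_e$ for all $e$, and $\sum_e\omega_e\cdot z_e=0$ for all $z$. Stresses form a space of dimension $d|F|-\operatorname{rk}F$.

Say that a non-trivial partition of $F$ *splits* it if every stress restricts to a stress on each part. The rank is then additive over the parts, and induction applies. A disconnected graph is split by its components. So assume that $F$ is connected, with vertex set $A$, and that no partition splits it.

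Take $(z,\lambda)\in\ker M_w$ and any direction $\dot w$. The rank of $M$ is constant near $w$, so $(z,\lambda)$ extends to a smooth curve of kernel vectors of $M_{w+t\dot w}$. Differentiating at $t=0$ gives

$$\dot z_e-\dot\lambda_ew_e=\lambda_e\dot w_e .$$

Pairing with a stress $\omega$ yields $\sum_e\lambda_e\omega_e\cdot\dot w_e=0$. Since $\dot w$ is arbitrary, $(\lambda_e\omega_e)$ is again a stress. So is $(q(\lambda_e)\omega_e)$ for every polynomial $q$. The level sets of $\lambda$ would therefore split $F$, unless $\lambda$ is constant.

Thus $\lambda$ is constant for every kernel vector, and $z_k-\lambda w_k$ does not depend on $k\in A$. The kernel on the coordinates in $A$ has dimension $d+2$. Hence

$$\operatorname{rk}F=(d+1)|A|-(d+2)=D_A\ge\sum_{e\in F}r_e.\qquad∎$$

Let $\mathcal X_N$ consist of the first $\mathrm{Poisson}(N')$ sample points, where $N'=N+N^{2/3}$ and the count is independent of the sample. This is a Poisson process. It contains $X_1,\dots,X_N$ with probability $1-O(N^{-1/3})$.

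Given a width $H=N^{-1+o(1)}$, partition $\{\operatorname{gap}_w\le H\}$ into a junction zone and layers:

$$J(w):=\{\operatorname{gap}'_w\le H\},\qquad L_e(w):=\{x\in Q_e(w):|w_e(x)|\le H\}\setminus J(w).$$

Call a closed ball $B\subset\mathcal W$ *small* if its elements are generic and $w_e,w'_f$ are linearly independent for all $w,w'\in B$ and $e\ne f$. Every generic point of $\mathcal W$ is the center of such a ball. An event is *decreasing* if deleting points preserves it.

**Lemma 3 (simultaneous rare events).** *Let $B$ be a small ball, $0<\eta<1$, and $r\in(1-\eta)\mathcal D$. For $w\in B$, let $E_{w,e}$ be decreasing events determined by $\mathcal X_N\cap L_e(w)$, jointly measurable in $w$ and the process. Suppose that $\mathbb P(E_{w,e})\ge N^{-r_e-o(1)}$ uniformly on $B$. Then, with probability $1-O(N^{-\eta/5})$, some $w\in B$ satisfies*

$$E_w:=\{\mathcal X_N\cap J(w)=\emptyset\}\cap\bigcap_eE_{w,e}.$$

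*Proof.* Let $Z$ be the average of $\mathbf 1_{E_w}/\mathbb P(E_w)$ over $B$, so that $\mathbb EZ=1$. Put $\Delta:=N^{-1+\eta/2}$. For $w,w'\in B$, let

$$F=F(w,w'):=\{e:\operatorname{dist}(w'_e,\mathbb Rw_e)<\Delta\}$$

be the set of boundaries that they nearly share. By (5) and Property 2, the expected number of process points in each of the sets

$$J(w')\qquad\text{and}\qquad G:=\{\operatorname{gap}_w\le H\}\cap\bigcup_{f\notin F}L_f(w')$$

is at most $\xi:=N^{-\eta/4+o(1)}$.

Let $E':=\bigcap_{f\notin F}E_{w',f}$, and let $E''$ be the event that $E'$ holds after deleting the points in $G$. Then $E'\subseteq E''$, the event $E''$ is independent of $E_w$, and $\mathbb P(E')\ge e^{-\xi}\mathbb P(E'')$. Therefore

$$\mathbb P(E_w\cap E_{w'})\le e^\xi\,\mathbb P(E_w)\,\mathbb P(E').$$

The events defining $E_{w'}$ depend on disjoint regions and are independent. With Lemma 2, for $F\neq\emptyset$ this gives

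$$\frac{\mathbb P(E_w\cap E_{w'})}{\mathbb P(E_w)\mathbb P(E_{w'})}\le\frac{e^{2\xi}}{\prod_{f\in F}\mathbb P(E_{w',f})}\le N^{(1-\eta)\operatorname{rk}F+o(1)}.$$

For $F=\emptyset$ the ratio is at most $e^{2\xi}$.

If $F(w,w')=F$, then $|T_{w,F}w'|\le C\Delta$. On centered classifiers, $T_{w,F}$ has $\operatorname{rk}F$ non-zero singular values, which are bounded below on $B$. For fixed $w$, such $w'$ thus occupy a fraction $O(\Delta^{\operatorname{rk}F})$ of $B$. Since $\operatorname{rk}F\ge1$ for $F\ne\emptyset$,

$$\mathbb EZ^2\le e^{2\xi}+\sum_{F\ne\emptyset}N^{-(\eta/2)\operatorname{rk}F+o(1)}=1+O(N^{-\eta/5}).$$

Chebyshev's inequality bounds $\mathbb P(Z=0)$. ∎

### 2.6 The limit of max-margin clustering

Put $\mu^*:=1/(2\min_{\mathcal U}\Lambda)$.

**Definition 2.** For $\mu>0$, a sequence or subsequence of unit-norm classifiers $u^N\in V_N$ is *$\mu$-sparse* if only $o(\ln N)$ sample points satisfy $\operatorname{gap}_{u^N}(X_i)\le\mu\varepsilon_N$.

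**Theorem 1 (multi-class margin of a random sample).** *Almost surely, $m_N/\varepsilon_N\to\mu^*$. Moreover, any sequence that is $\mu$-sparse for every $\mu<\mu^*$ is bounded, and its limit points minimize $\Lambda$ on $\mathcal U$. This includes every sequence of maximizers in (4).*

*Proof.* Let $u^N$ be $\mu$-sparse. Apply Property 4(b) to $u^N/\mu$ with $h_N=\varepsilon_N$. The sequence is bounded and each limit point $u$ lies in $\mathcal U$. Lemma 1 with $g=\mathbf 1_{[-1,1]}$ gives $\Phi_1(u/\mu)=0$. By (9),

$$2\mu\,\Lambda(u)\le1 .$$

This proves the claim about limit points. It also excludes $\mu$-sparse subsequences for $\mu>\mu^*$, so $\limsup m_N/\varepsilon_N\le\mu^*$.

For the converse, fix $0<\mu<\mu^*$. A suitable multiple of a minimizer of $\Lambda$ satisfies $\|w\|<1/\mu$ and $\Lambda(w)<1/2$. By Property 4(a) and continuity, there is a small ball $B$ nearby such that:

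- $B\subset V_N$ for all large $N$;
- $\|w\|\le1/\mu$ on $B$;
- the vector $r_e:=2\max_Bs_e$ lies in $(1-\eta)\mathcal D$ for some $\eta>0$.

Take $H=\varepsilon_N$, and let $E_{w,e}$ be the event that $L_e(w)$ contains no process point. Property 1 gives $\mathbb P(E_{w,e})\ge N^{-r_e-o(1)}$ uniformly on $B$. By Lemma 3, except with probability $O(N^{-c})$, some $w\in B$ has $\min_{i\le N}\operatorname{gap}_w(X_i)>\varepsilon_N$.

For large $m$, this almost surely holds at all large $N_j=j^m$. For $N_j<N\le N_{j+1}$, the classifier found for $N_{j+1}$ gives $m_N\ge\mu\varepsilon_{N_{j+1}}=(\mu-o(1))\varepsilon_N$. Let $\mu\uparrow\mu^*$ along a sequence. ∎

## 3 Entropy clustering with vanishing regularization

### 3.1 Rényi decisiveness as a layer cost

From now on, the profile in Definition 1 is the binary decisiveness

$$g(t):=R_\alpha\Big(\frac1{1+e^{-t}},\ \frac1{1+e^{t}}\Big),$$

and $a:=\min\{\alpha,1\}$.

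**Property 5 (reduction to the top two logits).** *Let the largest entry of $z\in\mathbb R^K$ exceed the second by $t$ and the third by $t'$. For any $0<a'<a$,*

$$\tfrac12e^{-at}\le g(t)\le R_\alpha(\sigma(z))\le\min\big\{g(t)+Ce^{-ct'},\ C_{a'}e^{-a't}\big\}.$$

*Proof.* For $\alpha\ge1$, the inequality $R_\alpha\ge R_\infty$ gives $g(t)\ge\ln(1+e^{-t})$. For $\alpha<1$,

$$g(t)=\frac{\ln(1+e^{-\alpha t})-\alpha\ln(1+e^{-t})}{1-\alpha}\ge\ln(1+e^{-\alpha t}).$$

This proves the first inequality.

Conditioning $\sigma(z)$ on its two largest entries gives a distribution that majorizes it and is within $Ce^{-t'}$ of it. Since $R_\alpha$ is Schur-concave and Hölder continuous on the simplex, the two comparisons with $g(t)$ follow. Finally, $R_\alpha(\sigma(z))\le R_{a'}(\sigma(z))\le(K-1)e^{-a't}/(1-a')$. ∎

**Lemma 4 (upper bound).** *Fix a scale. Almost surely, for every non-empty open $O\subseteq\mathcal W$,*

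$$\limsup_N\ \inf_{w\in O}\ h^{-1}\bar R_N(w/h)\ \le\ \inf_O\Phi_b .$$

*Proof.* By using a countable base, we may fix $O$. Take a generic $w^0\in O$ with $\Phi_b(w^0)$ close to the infimum.

*Case $b=0$.* By Properties 1 and 5 and by (5),

$$\mathbb E\bar R_N(w^0/h)=h\big(\Phi_0(w^0)+o(1)\big).$$

The summands lie in $[0,\ln K]$, so their variance is $O(h)$. By Bernstein's inequality, a deviation of $\eta h$ has probability at most $2e^{-cNh}$. This is summable.

*Case $b>0$.* Let $r^0$ attain (8) at $w^0$. Put

$$r:=(1-\eta)r^0,\qquad y_e:=\varphi\big(s_e(w^0),br_e\big)+\eta .$$

Then $\sum_ey_e\to\Phi_b(w^0)$ as $\eta\to0$. Choose a small ball $B\subset O$ about $w^0$ on which $\varphi(s_e(w),br_e)<y_e$. Take $H=h\ln^2N$ and the decreasing events

$$E_{w,e}:=\Big\{\sum_{x\in\mathcal X_N\cap L_e(w)}g(w_e(x)/h)\le Nh\,y_e\Big\}.$$

To bound their probability below, let $w^N\to w$ in $B$. Let $Z_N$ be the corresponding sum for $w^N$ over the larger set $Q_e(w^N)$. The Laplace formula for Poisson processes and Property 1 give

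$$\frac1{Nh}\ln\mathbb Ee^{-\theta Z_N}\longrightarrow-s_e(w)\Psi(\theta)\qquad(\theta\in\mathbb R).$$

The limit is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem [14, Theorem 2.3.6], $Z_N/(Nh)$ obeys the large deviation principle with speed $Nh$ and rate

$$I(y)=\sup_{\theta\in\mathbb R}\big(s_e(w)\Psi(\theta)-\theta y\big).$$

At $y=\varphi(s_e(w),br_e)<y_e$ we have $I(y)\le br_e$. For $\theta>0$ this follows from (7). For $\theta\le0$, use $\Psi(\theta)\le\theta\int g$ and $y\le s_e(w)\int g$. Since $bNh\sim\ln N$ and $B$ is compact, $\mathbb P(E_{w,e})\ge N^{-r_e-o(1)}$ uniformly on $B$.

By Lemma 3, except with probability $O(N^{-c})$, the process contains the sample and some $w\in B$ satisfies $E_w$. No sample point then lies in $J(w)$, so Property 5 gives

$$N\bar R_N(w/h)\le Nh\sum_ey_e+CNe^{-c\ln^2N}.$$

For large $m$, this almost surely holds at all large $N_j=j^m$. For $N_j<N\le N_{j+1}$, multiply the classifier found for $N_{j+1}$ by $h_N/h_{N_{j+1}}\to1$. The result lies in $O$ and gives the same bound asymptotically. Let $\eta\to0$ along a sequence. ∎

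### 3.2 The three regimes

**Theorem 2 (large-sample limit of entropy clustering).** *Let $\alpha\in(0,\infty]$. Let $\gamma_N\to0$ be positive and deterministic, with $\varepsilon_N/\gamma_N^{1/3}\to b\in[0,\infty]$. Let $v^N$ minimize (3) and put $u^N:=v^N/\|v^N\|$. Almost surely, $u^N$ is defined for large $N$ and bounded, and each limit point $u$ satisfies the following.*

1. *If $b=0$, then $u$ minimizes $S$ on $\mathcal U$.*
2. *If $0<b<\infty$, then $u=w/\|w\|$ for a minimizer $w$ of $\|w\|^2+\Phi_b(w)$ on $\mathcal W_\Pi$.*
3. *If $b=\infty$, then $u$ minimizes $\Lambda$ on $\mathcal U$.*

*For $b<\infty$, moreover, $\gamma_N^{-1/3}\mathcal L_N(v^N)\to\min_{\mathcal W_\Pi}\big(\|w\|^2+\Phi_b(w)\big)$.*

*Proof. Case $b<\infty$.* Take $h=\gamma_N^{1/3}$ and $w^N=hv^N$. For any $w$,

$$h^{-1}\mathcal L_N(w/h)=\|w\|^2+h^{-1}\bar R_N(w/h).$$

Lemma 4, Property 4(a) and continuity give

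$$\limsup h^{-1}\mathcal L_N(v^N)\le\inf_{\mathcal W_\Pi}\big(\|w\|^2+\Phi_b(w)\big).$$

Thus $\|w^N\|$ is bounded, and

$$g(1)\,P_N(\operatorname{gap}_{w^N}\le h)\le\bar R_N(v^N)=O(h).$$

By Property 4(b), $w^N$ is bounded and each limit point $w$ lies in $\mathcal W_\Pi$. Along a subsequence converging to $w$, Property 5 and Lemma 1 give

$$\liminf h^{-1}\mathcal L_N(v^N)\ge\|w\|^2+\Phi_b(w).$$

So $w$ is a minimizer and the values converge.

For $b=0$, write $w=tu$ with $u\in\mathcal U$. The minimum of $t^2+t^{-1}S(u)\int g$ over $t>0$ is $3\big(\tfrac12S(u)\int g\big)^{2/3}$. This is strictly increasing in $S(u)$, which proves part 1.

*Case $b=\infty$.* Write $\varepsilon=\varepsilon_N$ and $\kappa:=\gamma_N/\varepsilon^3\to0$. Let $\hat u^N$ attain (4), and fix $0<\mu_1<\mu^*$ and $0<a'<a$. By Theorem 1, all sample gaps of $\hat u^N$ eventually exceed $\mu_1\varepsilon$. By Property 4(b), (5) and (6),

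$$P_N(\operatorname{gap}_{\hat u^N}\le x\varepsilon)\le C(1+x)\varepsilon\qquad(x\ge0).$$

Property 5 therefore gives, for $\tau\ge1$,

$$\bar R_N(\tau\hat u^N/\varepsilon)\le C\varepsilon\sum_{j\ge0}(1+j)\,e^{-a'\tau(\mu_1+j)}\le C\varepsilon\,e^{-a'\tau\mu_1}.$$

Choose $\tau=\ln(1/\kappa)/(a'\mu_1)$ and put $\tau_N:=\varepsilon\|v^N\|$. Optimality of $v^N$ implies

$$\varepsilon\kappa\tau_N^2+\bar R_N(v^N)\le\varepsilon\kappa(\tau^2+C).$$

Since $a'$ and $\mu_1$ can approach $a$ and $\mu^*$,

$$\tau_N\le\frac{(1+o(1))\ln(1/\kappa)}{a\mu^*},\qquad \bar R_N(v^N)\le\varepsilon\,\kappa^{1-o(1)}.$$

The only element of $V_N$ with zero norm is $0$, and $\bar R_N(0)=\ln K$. So $u^N$ is eventually defined. For any $\mu<\mu^*$, the lower bounds in Property 5 now give

$$P_N(\operatorname{gap}_{u^N}\le\mu\varepsilon)\le\frac{\bar R_N(v^N)}{g(\mu\tau_N)}\le2\varepsilon\,\kappa^{1-\mu/\mu^*-o(1)}=o(\varepsilon).$$

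Thus $u^N$ is $\mu$-sparse for every $\mu<\mu^*$, and Theorem 1 applies. ∎

### 3.3 Discussion: when the regimes agree

The transition has no effect on the criterion if the best partition for $S$ has no overloaded proper group. Put $D:=D_{\{1,\dots,K\}}$.

**Corollary 1 (agreement).** *Suppose that some minimizer $u^*$ of $S$ on $\mathcal U$ satisfies $\Lambda(u^*)=S(u^*)/D$. Then all limit points in Theorems 1 and 2 minimize $S$. The hypothesis always holds for $K=2$.*

*Proof.* Since $\Lambda\ge S/D$, every minimizer of $\Lambda$ minimizes $S$.

For $0<b<\infty$, sublinearity and monotonicity of $\varphi$ give $\Phi_b(w)\ge\varphi(S(w),bD)$. Equality holds on the ray through $u^*$, because $r_e=Ds_e/S$ belongs to $\mathcal D$ there.

As $g>0$, the function $\Psi$ is unbounded, so $\varphi(s,bD)>0$ for $s>0$. Being convex and zero at $s=0$, it is strictly increasing in $s$. Comparing a minimizer $tu$ with $tu^*$ gives $S(u)\le S(u^*)$. ∎

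For two clusters, $S$ is a constant multiple of the density on a hyperplane, the criterion of [6], [7]. The disagreement in the next section therefore needs at least three clusters.

## 4 Examples

### 4.1 The rate of regularization changes the clusters

**Theorem 3 (disagreement).** *Let $K=3$ and $\Pi=\{p:\min_kp_k\ge1/4\}$. For every $d\ge1$ there is a density as in Section 1.1 for which every minimizer of $S$ and every minimizer of $\Lambda$ disagree on at least $19\%$ of the mass, under any matching of their labels.*

*Proof.* First let $d=1$. Let $f$ be continuous on $[0,1]$ and equal to $100$ outside four V-shaped wells of half-width $0.01$. The wells are centered at $0.3,\ 0.4,\ 0.6,\ 0.7$ and have bottom values $10,\ 1,\ 10,\ 20$. The distribution with quantile function $q\mapsto\int_0^q1/f$ has density $f(q)$ at its $q$-quantile.

A unit-norm classifier is given by its cut quantiles $q_1<q_2$ and its slope increments $t_1,t_2>0$, where

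$$n(t_1,t_2):=\sqrt{\tfrac23\big(t_1^2+t_1t_2+t_2^2\big)}=1 .$$

Here $S$ is the sum of the two numbers $f(q_j)/t_j$, and $\Lambda$ is their maximum. Minimizing $\Lambda$ over the increments gives $n(f(q_1),f(q_2))$.

A cut outside the wells costs at least $100\sqrt{2/3}>81$ under both criteria. Fairness requires $q_2-q_1\ge1/4$, which allows only the pairs of wells $(0.3,0.6)$, $(0.3,0.7)$ and $(0.4,0.7)$. Both criteria prefer the bottoms of the wells, and both prefer the first pair to the second. The remaining comparison is as follows.

| Cuts | Best $\Lambda$ | Best $S$ |
|---|---|---|
| $(0.3,0.6)$ | $\sqrt{200}<14.2$ | $20\sqrt2>28.2$ |
| $(0.4,0.7)$ | $\sqrt{842/3}>16.7$ | at most $6\sqrt{14}<22.5$ |

The first value of $S$ follows from $t_1+t_2\le\sqrt2$, with equality at $t_1=t_2$. The second uses $(t_1,t_2)=(1,4)/\sqrt{14}$. So $\Lambda$ cuts at $(0.3,0.6)$ and $S$ cuts at $(0.4,0.7)$. Under the best matching, these partitions differ on mass $0.2$.

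For $d>1$, take the product with the uniform density on $(0,\vartheta)^{d-1}$, and let $\vartheta\to0$. Stretch the extra coordinates to the unit cube. This preserves the law of the logits, and hence all $p_k$ and, by Property 1, all $s_e$.

The minimizers of either criterion become classifiers for one fixed density. They have norm at most one, transverse slopes at most $\vartheta$, and bounded $S$. By Property 3 they lie in a compact subset of $\mathcal W$, and their limit points depend only on the first coordinate.

For such classifiers, $S$ is as above and $\Lambda$ is its one-dimensional value divided by $d$. By continuity, the limit points do at least as well as the one-dimensional minimizers. By homogeneity they have norm one, so they are those minimizers. Any sufficiently small $\vartheta$ therefore works. ∎

In this example the max-margin clustering does not cut the deepest valley of the density. Entropy clustering does cut it, provided $\gamma$ vanishes more slowly than $(\ln N/N)^3$.

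### 4.2 Three clusters of Gaussian data

Let $P$ be standard Gaussian in $\mathbb R^d$ with $d\ge2$, and let $K=3$. We show that, as $\Pi$ shrinks to equal proportions,

$$\mu^*\ \longrightarrow\ \frac{(2d+1)\sqrt{2\pi}}{3}. \tag{11}$$

By the compactness following Property 3, it suffices to minimize $\Lambda$ over unit-norm classifiers with equal proportions. Put $\ell:=3/(2\sqrt{2\pi})$, and let $a_e:=s_e(u)|\nabla u_e|$ be the Gaussian area of boundary $e$.

The Gaussian double-bubble theorem [15] states that three $120^\circ$ sectors minimize the total boundary area among partitions into three sets of equal measure. Thus $\sum_ea_e\ge\ell$. Gaussian integration by parts and $\sum_e|\nabla u_e|^2=3$ give

$$\sum_ea_e|\nabla u_e|=\sum_k\int_{\Gamma_k}\nabla u_k\cdot x\,dP\ \le\ \mathbb E\max_k\nabla u_k\cdot X=\frac{\sum_e|\nabla u_e|}{2\sqrt{2\pi}}\ \le\ \ell .$$

The second equality holds because $X$ is symmetric and the range of three numbers is half the sum of their pairwise distances. By Cauchy–Schwarz, $\ell^2\le S(u)\,\ell$. Hence $\Lambda(u)\ge\ell/(2d+1)$.

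The three sectors have $s_e=\ell/3$. They attain this bound because $\ell/(3d)\le\ell/(2d+1)$, which proves (11).

At these sectors, the pairwise constraints alone would allow the larger constant $d\sqrt{2\pi}$. The margin is limited by the three boundaries together, which share $2d+1$ degrees of freedom where independent hyperplanes would have $3d$.

## 5 Conclusions

We determined the large-sample limits of linear entropy clustering and of multi-class max-margin clustering. When $\gamma\ll(\ln N/N)^3$, both minimize the boundary per degree of freedom of the worst group of clusters. When $\gamma$ vanishes more slowly than $(\ln N/N)^3$, entropy clustering minimizes the total boundary, and with three or more clusters this can be a different problem. The Rényi order enters the limiting criterion only at the transition.

The results concern global minimizers with $K$ and $d$ fixed, and they give no rate of convergence. They require a fixed positive fairness tolerance. Exactly equal cluster sizes, and the soft fairness term of the mutual information loss, restrict the available degrees of freedom further and are not covered here.

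## References

[1] Z. Zhang and Y. Boykov, "Discriminative entropy clustering and its relation to K-means and SVM," arXiv:2301.11405.

[2] J. S. Bridle, A. J. R. Heading, and D. J. C. MacKay, "Unsupervised classifiers, mutual information and 'phantom targets'," *NIPS*, 1991.

[3] A. Krause, P. Perona, and R. Gomes, "Discriminative clustering by regularized information maximization," *NIPS*, 2010.

[4] L. Xu, J. Neufeld, B. Larson, and D. Schuurmans, "Maximum margin clustering," *NIPS*, 2004.

[5] S. Rosset, J. Zhu, and T. Hastie, "Margin maximizing loss functions," *NIPS*, 2003.

[6] S. Ben-David, T. Lu, D. Pál, and M. Sotáková, "Learning low-density separators," *AISTATS*, pp. 25–32, 2009.

[7] N. G. Pavlidis, D. P. Hofmeyr, and S. K. Tasoulis, "Minimum density hyperplanes," *J. Mach. Learn. Res.*, vol. 17, 2016.

[8] S. Janson, "Maximal spacings in several dimensions," *Ann. Probab.*, vol. 15, 1987.

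[9] Y. Peres and B. Yang, "Maximal volume of convex bodies avoiding random points and lacunary dilates," arXiv:2610.09790, 2026.

[10] E. Bolthausen and N. Kistler, "On a nonhierarchical version of the generalized random energy model," *Ann. Appl. Probab.*, vol. 16, pp. 1–14, 2006.

[11] W. Whiteley, "Some matroids from discrete applied geometry," in *Matroid Theory*, Contemp. Math., vol. 197, 1996.

[12] P. Erdős and A. Rényi, "On a new law of large numbers," *J. Analyse Math.*, vol. 23, 1970.

[13] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: a survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, 2005.

[14] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[15] E. Milman and J. Neeman, "The Gaussian double-bubble and multi-bubble conjectures," *Ann. of Math.*, vol. 195, 2022.
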